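# K-means clustering using balanced random matrix sparsification

Claude

*Autonomous unpublished manuscript*

## Abstract

Sinha (2018) showed that, under a spectral condition on a data matrix $A\in\mathbb R^{n\times d}$, a random sample of $O(nk/\epsilon^9+d\log^4 n)$ rescaled entries determines a $(1+O(\epsilon))$-optimal $k$-means clustering. Feature selection achieves this with $O(nk/\epsilon^2)$ entries. We show that
$$O\big(n\cdot\min\{k/\epsilon,\ \sqrt k/\epsilon^{3/2}\}\big)$$
entries suffice when $n\ge\mathrm{poly}(k/\epsilon)$, under the weaker condition that $\|A\|_F^2$ is at most a constant times the optimal cost. For every $A$, the sparse matrix preserves all $k$-means costs up to a common shift and an error $\epsilon\|A\|_F^2$. For this guarantee, with $k\ge3$ and small $\epsilon$, our bound is optimal up to a constant factor among schemes that rescale features and then sample without bias. When $\epsilon\log^3(k/\epsilon)$ is small, every entrywise scheme needs $\Omega(n\sqrt k/(\epsilon\log(k/\epsilon)))$ entries in the worst case.

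## 1. Introduction

Lloyd's heuristic for $k$-means spends most of its time multiplying the data matrix by cluster centers. This cost is proportional to the number of nonzero entries, so it is useful to know how many entries can be deleted without changing the clustering problem much.

Earlier work on reducing the number of entries per point falls into three groups.

The first constructs new features. Projection onto $\lceil k/\epsilon\rceil$ singular vectors (Cohen et al., 2015), or onto $O(\log(k/\epsilon)/\epsilon^2)$ random directions (Makarychev et al., 2019), gives a $(1+\epsilon)$-approximation. These methods generally produce dense matrices and do not retain the original entries.

The second selects and rescales features. Here $O(k/\epsilon^2)$ columns suffice for every matrix (Cohen et al., 2015). The resulting $O(nk/\epsilon^2)$ is the best earlier bound we know for keeping a rescaled subset of the entries.

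The third samples individual entries, following Achlioptas and McSherry (2007). Pourkamali-Anaraki and Becker (2017) studied the center estimates obtained from such a sample. Sinha (2018) bounded the clustering objective, using $O(nk/\epsilon^9+d\log^4n)$ entries under the condition
$$\sum_{i\le\lceil k/\epsilon\rceil}\sigma_i^2(A)\le\tfrac12\|A\|_F^2, \tag{H}$$
and asked whether the dependence on $\epsilon$ can be improved. Later spectral-norm sparsifiers, such as that of Braverman et al. (2021), give $(n+d)k/\epsilon^2$ up to logarithms when their error bound is applied directly.

All these bounds for retaining entries are at least linear in $k$. We improve the dependence on both $k$ and $\epsilon$.

- For $n\ge\mathrm{poly}(k/\epsilon)$, we keep $O(n\min\{k/\epsilon,\sqrt k/\epsilon^{3/2}\})$ entries in expectation. We never keep more than $O(nk/\epsilon^2)$. Under (H), or under the weaker condition $\|A\|_F^2=O(\mathrm{opt}(A))$, an optimal clustering of the sparse matrix is $(1+O(\epsilon))$-optimal for $A$ with high probability (Theorem 2).
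- For unbiased sampling, as used by Sinha, preserving all costs up to a shift and error $\epsilon\|A\|_F^2$ takes $\Theta(n\min\{k/\epsilon,\sqrt{d/\epsilon}\})$ entries in the worst case. This holds for $k\ge3$, small $\epsilon$, large $n$, and $d$ above a constant times $(k/\epsilon)\log^2\min\{k,1/\epsilon\}$ (Theorems 1 and 3).
- For the same guarantee and $k\ge3$, the first bound is optimal for small $\epsilon$ among schemes that rescale features and then sample without bias. When $\epsilon\log^3(k/\epsilon)$ is small, no entrywise scheme improves on $n\sqrt k/(\epsilon\log(k/\epsilon))$ (Theorem 3).

For large $k$, a random projection stores fewer numbers than our method. The last lower bound shows that this is unavoidable for entrywise schemes in its range of parameters.

Section 2 gives notation and a rounding lemma. Section 3 presents the algorithm and Section 4 analyzes it. Section 5 proves the lower bounds, and Section 6 lists open questions.

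## 2. Preliminaries

### 2.1. Notation and linear algebra basics

We write $A_i$ for a row, $A_{*j}$ for a column, $A_r$ for a best rank-$r$ approximation when the index is $r$ or $k$, and $\mathrm{nnz}(A)$ for the number of nonzero entries. Also $\langle A,B\rangle=\mathrm{tr}(A^\top B)$. Logarithms are natural and all implicit constants are absolute. Running times are in the real-arithmetic model, with singular value decompositions and semidefinite programs as primitives.

### 2.2. K-means clustering

Let $k\ge2$. For nonempty $S\subseteq[n]$ put $u_S=\mathbf 1_S/\sqrt{|S|}$. Let $\mathcal P$ be the set of projections $P=\sum_S u_Su_S^\top$, where $S$ ranges over a family of at most $k$ disjoint nonempty sets. Then $|\mathcal P|\le(k+1)^n$.

If the sets cover $[n]$, we call $P$ a *clustering*. Its cost is
$$\mathrm{cost}(A,P)=\|A-PA\|_F^2=\|A\|_F^2-\|PA\|_F^2 .$$
The minimum cost is $\mathrm{opt}(A)$. Since $\mathrm{opt}(A)\ge\|A-A_k\|_F^2$, condition (H) implies $\|A\|_F^2\le2\,\mathrm{opt}(A)$.

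As in Cohen et al. (2015), we compare costs up to a common shift:
$$\mathrm{dist}(A,B)=\min_{c\in\mathbb R}\ \max_{\text{clusterings }P}|\mathrm{cost}(B,P)-\mathrm{cost}(A,P)-c|.$$
This satisfies the triangle inequality and is at most $\max_{P\in\mathcal P}\big|\|PB\|_F^2-\|PA\|_F^2\big|$. For every clustering $P$,
$$\mathrm{cost}(A,P)-\mathrm{opt}(A)\le \mathrm{cost}(B,P)-\mathrm{opt}(B)+2\,\mathrm{dist}(A,B). \tag{1}$$

### 2.3. Balanced random sparsification

A *sparsifier* of $A$ has entries $\tilde A_{ij}=w_{ij}A_{ij}$ with $w_{ij}\ge0$. It is *unbiased* if $\mathbb E\tilde A=A$. We sample each row subject to linear constraints, as in balanced survey sampling (Deville and Tillé, 2004).

Let $\Lambda_p(a)=\log(1-p+pe^a)-pa$ be the log moment generating function of a centered Bernoulli variable. Then
$$\Lambda_p(a)\le\tfrac12pa^2e^{|a|},\qquad \Lambda_p(a)\le\frac{2a^2}{\log(e/p)}. \tag{2}$$
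The first bound follows from $\Lambda_p(a)\le p(e^a-1-a)$. The second is a weak form of an inequality of Kearns and Saul (1998). To check it, put $\ell=\log(e/p)$. If $|a|\ge\ell/2$, use $\Lambda_p(a)\le|a|$. Otherwise use the first bound and $\ell e^{1-\ell/2}\le2$.

The next lemma is a variant of the sub-isotropic rounding of Bansal (2019). We prove the form that we need. Throughout, $K=36$.

**Lemma 1.** *Let $p\in(0,1)^d$, $L\in\mathbb R^{m\times d}$ and $0<\tau<1/4$. In expected time $\mathrm{poly}(d,m,\log(1/\tau))$ one can sample $X\in[0,1]^d$ such that:*

1. *$\mathbb EX=p$, and at most $2m$ coordinates of $X$ lie outside $\{0,1\}$.*
2. *$\log\mathbb Ee^{\langle a,X-p\rangle}\le K^{-1}\sum_j\Lambda_{p_j}(Ka_j)$ for every $a$.*
3. *With probability at least $1-d\tau$, there is an $x$ with $Lx=Lp$ and $\|X-x\|_\infty\le\tau$.*

*Proof.* We use a result of Bansal and Garg (2017), stated as Theorem 2.5 in Bansal (2019). For every subspace $H\subseteq\mathbb R^f$ of dimension at least $f/2$, one can find in polynomial time $U\succeq0$ with trace one, range in $H$, and $U\preceq4\,\mathrm{diag}(U)$.

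Start at $x=p$. Put $y_j=\min\{x_j,1-x_j\}$, and call $j$ *free* if $y_j>\tau$. While more than $2m$ coordinates are free, take the following step.

Let $H$ consist of the vectors $z$ supported on the free coordinates with $L(y_jz_j)_j=0$, and find $U$. Choose $z$ from an orthonormal eigenbasis of $U$, with probability equal to its eigenvalue, and give it a random sign. Thus $\mathbb Ezz^\top=U$. Add $\Delta_j=y_jz_j/(2d)$ to $x_j$.

When the loop ends, independently round each nonfree $x_j$ to a Bernoulli variable of mean $x_j$. This gives $X$.

To bound the running time, consider $-\sum_j\log(x_j(1-x_j))$, summed over the initially free coordinates. It lies in $[0,d\log(4/\tau)]$. Each step increases its expectation by at least $\frac12\sum_j\Delta_j^2/y_j^2=1/(8d^2)$, where we sum over the free coordinates. So the expected number of steps is $O(d^3\log(1/\tau))$. The walk is a bounded martingale that preserves $Lx$, which gives statements 1 and 3.

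For statement 2, define
$$\Phi(x)=\prod_j\big(1+x_j(e^{Ka_j}-1)\big)^{1/K}.$$
Convexity of the exponential gives $\Phi(x)\ge e^{\langle a,x\rangle}$. It therefore suffices to prove $\mathbb E\Phi(X)\le\Phi(p)$. The final rounding does not increase $\mathbb E\Phi$, because $\Phi$ is concave in each coordinate.

A step of the walk multiplies $\Phi$ by $\prod_j(1+g_j\Delta_j)^{1/K}$, where
$$g_j=\frac{e^{Ka_j}-1}{1+x_j(e^{Ka_j}-1)},\qquad |g_j|\le1/y_j .$$
Put $F=\sum_jg_j\Delta_j$ and $Q=\sum_jg_j^2\Delta_j^2$. Then $|F|,Q\le1$ and $\mathbb EF=0$. The condition on $U$ gives $\mathbb EF^2\le4\,\mathbb EQ$.

Since $\log(1+\zeta)\le\zeta-\zeta^2/4$ for $|\zeta|\le1/2$, the multiplier is at most $\exp((F-Q/4)/K)$. Using $e^v\le1+v+v^2$ for $|v|\le1$, its expectation is at most
$$1-\frac{\mathbb EQ}{4K}+\frac{2\,\mathbb EF^2+\mathbb EQ}{K^2}\le1 .$$
So $\Phi$ is a bounded supermartingale. ∎

## 3. An algorithm for k-means clustering using balanced sparsification

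Fix $\epsilon,\delta\in(0,1/2]$ and a sufficiently large absolute constant $C$. Define
$$\lambda=1+\log\min\{k,1/\epsilon\},\qquad \bar d=\max\{d,\lceil k\lambda^2/\epsilon\rceil\},$$
$$\bar n=\max\{n,\lceil\bar d(k+\log^2(\bar d/\delta))\rceil\},\qquad t=\min\{k/\epsilon,\sqrt{\bar d/\epsilon}\},\qquad r=\lceil Ct\rceil .$$

**Algorithm 1 (unbiased sparsification).**

1. If $A=0$ or $r\ge\bar d$, return $A$. Otherwise pad $A$ with zeros to size $\bar n\times\bar d$ and scale it so that $\|A\|_F=1$. Write $n,d$ for the padded dimensions.
2. Let $V\in\mathbb R^{d\times r}$ contain the top $r$ right singular vectors. Set
$$q_j=\|A_{*j}\|^2+1/d,\qquad p_{ij}=\min\{1,\ r(nA_{ij}^2+q_j)\}.$$
3. Keep the entries with $p_{ij}=1$. For the others put $M_{ij}=A_{ij}/p_{ij}$.
4. Independently for each row $i$, apply Lemma 1 to the probabilities $p_{ij}<1$, with $\tau=\epsilon\delta/(8nd)$. The $r+1$ linear forms are $\sum_jM_{ij}x_jV_j$ and $\sum_jM_{ij}^2x_j$, where $V_j$ is row $j$ of $V$. Set $\tilde A_{ij}=M_{ij}X_{ij}$.
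5. Undo the scaling and padding.

The second algorithm removes the dependence on $d$ by first sampling columns according to their squared norms (Drineas et al., 2006).

**Algorithm 2 (k-means clustering).**

1. Draw $D=\lceil8k/\epsilon^2\rceil$ columns independently, with probabilities $\pi_j=\|A_{*j}\|^2/\|A\|_F^2$. Let $W$ be diagonal with $W_{jj}=\sqrt{m_j/(D\pi_j)}$ if column $j$ is drawn $m_j>0$ times, and $W_{jj}=0$ otherwise.
2. Repeat step 1 until $\|AA^\top-AW^2A^\top\|_F^2\le2\|A\|_F^4/D$.
3. Apply Algorithm 1, with accuracy $\epsilon/2$, to the nonzero columns of $AW$. Call the result $\tilde A$.
4. Run a $\gamma$-approximation $k$-means algorithm on $\tilde A$.

## 4. Analysis of algorithm

Until the end of the proof of Theorem 1, we work with the padded and scaled matrix and assume $r<d$. A clustering of the original rows belongs to $\mathcal P$ for the padded matrix.

Put $N=\tilde A-A$ and $T=A-A_r$, so that $\|T\|_2^2\le1/r$. For $P\in\mathcal P$,
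$$\|P\tilde A\|_F^2-\|PA\|_F^2=2\langle PA_r,N\rangle+2\langle PT,N\rangle+\|PN\|_F^2. \tag{3}$$
The split into $A_r$ and $T$ follows Cohen et al. (2015). Our constraints make the first term negligible. The other two can be bounded through $\|N\|_2$, which leads to $k/\epsilon$ entries per row. To go below linear in $k$, we use the fact that $\mathcal P$ is much smaller than the set of all rank-$k$ projections.

### 4.1. Clustering the noise

Set $M_{ij}=0$ when $p_{ij}=1$. For $p_{ij}<1$ we have $N_{ij}=M_{ij}(X_{ij}-p_{ij})$ and
$$p_{ij}M_{ij}^2\le\frac1{nr},\qquad p_{ij}\ge rq_j\ge\frac rd,\qquad M_{ij}^2\le\frac1{nr^2q_j}\le\frac d{nr^2}. \tag{4}$$
Apply Lemma 1, the bounds (2), and independence of the rows. Since $p\log(e/p)$ is increasing on $(0,1]$, every fixed $Z\in\mathbb R^{n\times d}$ satisfies
$$\log\mathbb Ee^{\langle Z,N\rangle}\le\sigma^2\|Z\|_F^2,\qquad \sigma^2=\frac{2Kd}{nr^2\log(ed/r)}, \tag{5}$$
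$$\log\mathbb Ee^{\langle Z,N\rangle}\le\frac{Ke^{Kb}}{2nr}\|Z\|_F^2\qquad\text{whenever } \max_{i,j}|Z_{ij}M_{ij}|\le b. \tag{6}$$

**Lemma 2.** *With probability at least $1-\delta/2$, all of the following hold:*

1. *$\|NV\|_F\le\epsilon/8$, and $\|N_i\|^2\le3d/(nr)$ for every $i$.*
2. *$\|N\|_2^2=O(1/r)$.*
3. *$\displaystyle\max_{P\in\mathcal P}\|PN\|_F^2=O\Big(\frac{d\log k}{r^2\log(ed/r)}\Big)$.*

*Proof.* Statement 3 of Lemma 1 holds for every row except with probability $nd\tau\le\delta/8$. On that event, (4) gives $\|NV\|_F\le\tau\|M\|_F\le\tau d\le\epsilon/8$. Also
$$\|N_i\|^2\le\sum_jM_{ij}^2(X_{ij}+p_{ij})\le2\sum_jM_{ij}^2p_{ij}+\tau\|M_i\|^2\le\frac{3d}{nr}.$$

For statement 2, expanding (6) at $Z=0$ gives $\mathbb EN_i^\top N_i\preceq\frac K{nr}I$. We use the matrix Chernoff bound (Tropp, 2012). If $Y_i\succeq0$ are independent $d\times d$ matrices with $\|Y_i\|_2\le R$ and $\|\sum_i\mathbb EY_i\|_2\le\mu$, then
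$$\Pr\Big(\big\|\sum_iY_i\big\|_2\ge e^2\mu\Big)\le d\,e^{-e^2\mu/R}.$$
Take $R=3d/(nr)$, $\mu=K/r$ and $Y_i=N_i^\top N_i\,\mathbf 1\{\|N_i\|^2\le R\}$. The failure probability is at most $de^{-2n/d}\le\delta/8$. When statement 1 holds, $\sum_iY_i=N^\top N$.

For statement 3, write $P=UU^\top$, where $U$ has at most $k$ orthonormal columns. Then $\|PN\|_F=\|U^\top N\|_F\le2\max_Y\langle UY,N\rangle$. Here $Y$ ranges over a $\frac12$-net of the Frobenius unit sphere, of size at most $5^{kd}$.

By (5), each $\langle UY,N\rangle$ exceeds $x$ with probability at most $e^{-x^2/(4\sigma^2)}$. A union bound gives
$$\max_P\|PN\|_F^2\le16\sigma^2\big(n\log(k+1)+kd\log5+n\big)$$
except with probability $e^{-n}\le\delta/8$. Finally, $kd\le n$. ∎

### 4.2. Correlation between the noise and the data

**Lemma 3.** *Fix $\beta>0$. With probability at least $1-\delta/4$,*
$$\max_{P\in\mathcal P}|\langle PT,N\rangle|=O\Big(\frac{\sqrt k\log k}{\beta r}+\beta e^\beta\min\Big\{\frac{\sqrt k}r,\frac1{\sqrt r}\Big\}\Big).$$

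*Proof.* For nonempty $S$, put $Z_S=u_Su_S^\top T$, $w_S=\|Z_S\|_F^2$ and $x_S=|S|/n$. Since $T$ is obtained from $A$ by an orthogonal projection on the left, $\|T_{*j}\|^2\le q_j$. Hence $|(Z_S)_{ij}|\le\sqrt{q_j/|S|}$, and (4) gives
$$|(Z_S)_{ij}M_{ij}|\le b_S:=\frac1{r\sqrt{n|S|}}.$$

Let $h=\log(8/\delta)$ and $L_S=2|S|\log(e/x_S)+h$. Apply (6) to $\pm\beta Z_S/(Kb_S)$ and use Markov's inequality. Except with probability $2e^{-L_S}$,
$$|\langle Z_S,N\rangle|\le\frac{Kb_SL_S}\beta+\frac{\beta e^\beta}2\,w_S\sqrt{x_S}. \tag{7}$$
There are at most $(en/c)^c$ sets of size $c$. So (7) holds for all $S$ except with probability $2e^{-h}\sum_{c\ge1}e^{-c}\le\delta/4$.

Now sum (7) over the at most $k$ sets defining $P$. If $x\ge1/k$, then $\log(e/x)\le\log(ek)$. If $x<1/k$, then $\sqrt x\log(e/x)\le(2+\log k)/\sqrt k$. Since $\sum_S\sqrt{x_S}\le\sqrt k$ and $n\ge kh^2$,
$$\sum_Sb_SL_S\le\frac1r\sum_S\Big(2\sqrt{x_S}\log\frac e{x_S}+\frac h{\sqrt n}\Big)=O\Big(\frac{\sqrt k\log k}r\Big).$$
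Also $w_S\le1/r$ and $\sum_Sw_S\le1$. Cauchy–Schwarz therefore gives
$$\sum_Sw_S\sqrt{x_S}\le\Big(\sum_Sw_S^2\Big)^{1/2}\le\min\{\sqrt k/r,\ 1/\sqrt r\}.\qquad∎$$

### 4.3. Main result

**Theorem 1.** *For every $A$, Algorithm 1 runs in expected polynomial time and returns an unbiased sparsifier with*
$$\mathbb E\,\mathrm{nnz}(\tilde A)=O\big(\bar n\min\{k/\epsilon,\sqrt{\bar d/\epsilon}\}\big).$$
*With probability at least $1-\delta$, both $\mathrm{dist}(A,\tilde A)\le\epsilon\|A\|_F^2$ and $\|\tilde A\|_F^2=O(1+\bar d/t)\|A\|_F^2$.*

*Proof.* The claims are immediate if the algorithm returns in step 1. Otherwise, Lemma 1 gives unbiasedness and
$$\mathbb E\,\mathrm{nnz}(\tilde A)\le\sum_{i,j}p_{ij}+2n(r+1)\le3nr+2n(r+1).$$
Assume the conclusions of Lemma 2. Then $\|N\|_F^2\le3d/r$, which bounds $\|\tilde A\|_F^2$. Also
$$|\langle PA_r,N\rangle|=|\langle PAV,NV\rangle|\le\epsilon/8 .$$
It remains to bound the last two terms of (3).

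*Case $t=k/\epsilon$.* We have $\|PN\|_F^2\le k\|N\|_2^2=O(k/r)$ and $\|PT\|_F^2\le k/r$. Since $\langle PT,N\rangle=\langle PT,PN\rangle$, both terms are $O(k/r)=O(\epsilon/C)$.

*Case $t=\sqrt{d/\epsilon}$.* Here $d/r\ge\max\{1,\sqrt k/(2C)\}$, so $\log k=O(\log(2C))\cdot\log(ed/r)$. Statement 3 of Lemma 2 gives $\|PN\|_F^2=O(\epsilon\log(2C)/C^2)$.

Next apply Lemma 3, noting that $r\ge C\sqrt k\,\lambda/\epsilon$.

- If $\epsilon<k^{-1/4}$, then $\log k\le4\lambda$. Taking $\beta=1$ gives $|\langle PT,N\rangle|=O(\epsilon/C)$.
- If $\epsilon\ge k^{-1/4}$, take $\beta=(\log k)/16$, so that $\beta e^\beta\le k^{1/8}$. Then $|\langle PT,N\rangle|=O(\sqrt k/r+k^{1/8}/\sqrt r)=O(\epsilon/\sqrt C)$.

For large $C$, the absolute value of (3) is at most $\epsilon$ for every $P\in\mathcal P$. ∎

All weights are at most $\bar d$, so $\mathrm{dist}(A,\tilde A)\le\bar d^2\|A\|_F^2$ always. Choosing $\delta=\epsilon/\bar d^2$ therefore also gives $\mathbb E\,\mathrm{dist}(A,\tilde A)\le2\epsilon\|A\|_F^2$.

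**Theorem 2.** *Let $k\ge2$, $\epsilon,\delta\in(0,1/2]$, and $n_0=(k/\epsilon^2)(k+\log^2(k/(\epsilon\delta)))$. For every nonzero $A$, Algorithm 2 computes in expected polynomial time a sparsifier $\tilde A$ with $\mathrm{nnz}(\tilde A)=O(nk/\epsilon^2)$ and*
$$\mathbb E\,\mathrm{nnz}(\tilde A)=O\big((n+n_0)\min\{k/\epsilon,\ \sqrt k/\epsilon^{3/2}\}\big).$$
*With probability at least $1-\delta$, we have $\mathrm{dist}(A,\tilde A)\le\epsilon\|A\|_F^2$. On the same event, if $\|A\|_F^2\le\kappa\,\mathrm{opt}(A)$, the returned clustering $\hat P$ satisfies:*

*(i) If $\gamma=1$, then $\mathrm{cost}(A,\hat P)\le(1+2\kappa\epsilon)\,\mathrm{opt}(A)$.*

*(ii) If $\gamma\le1+\min\{\epsilon^2,\sqrt{\epsilon^3/k}\}$, then $\mathrm{cost}(A,\hat P)\le(1+O(\kappa\epsilon))\,\mathrm{opt}(A)$.*

*Under (H), one may take $\kappa=2$.*

*Proof.* The matrix $AW^2A^\top$ is an average of $D$ independent matrices, each with mean $AA^\top$ and Frobenius norm $\|A\|_F^2$. Its mean squared Frobenius error is thus at most $\|A\|_F^4/D$. So each trial in step 2 succeeds with probability at least $1/2$.

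After success, $\|AW\|_F=\|A\|_F$, and every $P\in\mathcal P$ satisfies
$$|\langle P,AW^2A^\top-AA^\top\rangle|\le\sqrt{2k/D}\,\|A\|_F^2\le\tfrac\epsilon2\|A\|_F^2 .$$

At most $D$ columns remain. Since $\lambda^2=O(1/\epsilon)$, the call to Algorithm 1 has $\bar d=O(k/\epsilon^2)$ and $\bar n=O(n+n_0)$. Theorem 1 and the triangle inequality give the bounds on sparsity and distance. Theorem 1 also gives
$$\mathrm{opt}(\tilde A)\le\|\tilde A\|_F^2=O\big(1/\epsilon+\sqrt{k/\epsilon}\big)\|A\|_F^2 .$$
By (1), $\mathrm{cost}(A,\hat P)\le\mathrm{opt}(A)+(\gamma-1)\,\mathrm{opt}(\tilde A)+2\epsilon\|A\|_F^2$. Both (i) and (ii) follow. ∎

Sinha's failure probability $\delta=n^{-19\log^3n}$ is allowed, since $n_0=O(n)$ still holds once $n\ge\mathrm{poly}(k/\epsilon)$. Like part (ii) of Sinha's theorem, our part (ii) needs $\gamma$ close to one. Our condition on $\gamma$ is explicit, whereas Sinha's depends on the spectrum of $\tilde A$.

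If a change of basis is permitted, no condition on $A$ is needed.

**Corollary 1.** *For every $A$ with $n\ge\mathrm{poly}(k/\epsilon,\log(1/\delta))$, one can compute a matrix $B$ with $O(n(k+\lambda\sqrt k/\epsilon))$ expected nonzero entries such that $\mathrm{dist}(A,B)\le2\epsilon\,\mathrm{opt}(A)$ with probability at least $1-\delta$.*

*Proof.* Write $A$ in its right singular basis. Keep the first $k$ columns, apply Algorithm 1 to the next $m=\lceil k/\epsilon\rceil$, and discard the rest. Costs add over columns. Discarding contributes at most $k\sigma_{k+m+1}^2(A)\le\epsilon\|A-A_k\|_F^2$ to the distance. By Theorem 1, sparsification contributes at most $\epsilon\|A-A_k\|_F^2$ as well. ∎

## 5. Lower bounds

**Theorem 3.** *There is a constant $c_0>0$ such that the following hold for $k\ge3$ and $\epsilon\le c_0$. In each part, $A$ satisfies (H) and its number of rows $n$ can be arbitrarily large.*

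*(i) For every $d\ge6\lceil k/\epsilon\rceil$ there is an $A$ with $d$ columns such that $\mathbb E\tilde A=A$ and $\mathbb E\,\mathrm{dist}(A,\tilde A)\le\epsilon\|A\|_F^2$ imply*
$$\mathbb E\,\mathrm{nnz}(\tilde A)=\Omega\big(n\min\{k/\epsilon,\sqrt{d/\epsilon}\}\big).$$

*(ii) There is an $A$ with the following property. If $W$ is diagonal with $\mathrm{dist}(A,AW)\le\epsilon\|A\|_F^2$, then $\mathbb E\tilde A=AW$ and $\mathbb E\,\mathrm{dist}(A,\tilde A)\le\epsilon\|A\|_F^2$ imply*
$$\mathbb E\,\mathrm{nnz}(\tilde A)=\Omega\big(n\min\{k/\epsilon,\sqrt k/\epsilon^{3/2}\}\big).$$

*(iii) If $\epsilon\log^3(k/\epsilon)\le c_0$, there is an $A$ such that every $\tilde A$ that vanishes wherever $A$ does and has $\mathrm{dist}(A,\tilde A)\le\epsilon\|A\|_F^2$ satisfies*
$$\mathrm{nnz}(\tilde A)=\Omega\Big(\frac{n\sqrt k}{\epsilon\log(k/\epsilon)}\Big).$$

Part (i) matches Theorem 1 for $d\ge6\lceil k\lambda^2/\epsilon\rceil$ and large $n$. Conditional on $W$, Algorithm 2 has the form in part (ii), so that part matches Theorem 2.

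We use two facts repeatedly. First, the cost difference between two clusterings changes by at most $2\,\mathrm{dist}(A,\tilde A)$ when $A$ is replaced by $\tilde A$. Second, merging clusters of sizes $a,b$ and means $x,y$ increases the cost by $\frac{ab}{a+b}\|x-y\|^2$. In each comparison, all unmentioned rows form one further cluster.

To ensure (H), we construct a matrix $A_0$ and set $A=\mathrm{diag}(A_0,\alpha I_{3m})$, where $m=\lceil k/\epsilon\rceil$ and $m\alpha^2=\|A_0\|_F^2$. Then $\|A\|_F^2=4\|A_0\|_F^2$, and the top $m$ squared singular values sum to at most $2\|A_0\|_F^2$. The added rows always lie in the further cluster.

### 5.1. Sparse rows create clusters

Call a vector *$D$-flat* if at least $D/8$ of its coordinates have absolute value at least $1/(2\sqrt D)$.

**Lemma 4.** *Let $R$ index $n_1$ identical rows of $A$, and let $2\,\mathrm{dist}(A,\tilde A)\le\eta n_1$ with $0<\eta\le1/5000$. Suppose these rows of $\tilde A$ have $n_1s$ nonzero entries in total, and their mean is within $1/50$ of a $D$-flat vector. Then*
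$$s=\Omega\big(\min\{D,\ k/\eta,\ \sqrt{D/\eta}\}\big).$$

*Proof.* Let $R'\subseteq R$ consist of the rows with at most $2s$ nonzero entries, and let $\mu$ be their mean in $\tilde A$. Then $|R'|\ge n_1/2$. Splitting $R'$ from $R$ changes no cost in $A$, so $\mu$ is within $\sqrt{2\eta}\le1/50$ of the mean of $R$.

Thus $\mu$ is within $1/25$ of a $D$-flat vector. Consequently $|\mu_j|\ge1/(4\sqrt D)$ for at least $D/16$ coordinates.

Let $\rho_j$ be the fraction of rows in $R'$ that are nonzero at $j$, and put $\rho=64s/D$. We may assume $\rho\le1/2$, since otherwise $s=\Omega(D)$. As $\sum_j\rho_j\le2s$, a set $J$ of at least $D/32$ of these coordinates has $\rho_j\le\rho$.

For $j\in J$ put $\theta_j=\mu_j/(2\rho)$. Offering a row $x$ the extra center $\mu+\theta_je_j$ saves
$$g_j(x)=\big(2\theta_j(x_j-\mu_j)-\theta_j^2\big)_+ .$$
This is zero if $x_j=0$. Its average over $R'$ is at least
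$$2\theta_j\mu_j(1-\rho_j)-\rho_j\theta_j^2\ \ge\ \frac{\mu_j^2}{4\rho}\ \ge\ \frac1{4096s}.$$

Draw $q=\min\{k-2,\lceil|J|/(4s)\rceil\}$ indices independently and uniformly from $J$, and add the corresponding centers. For a fixed row and a fixed draw, the other $q-1$ draws all miss the row's support with probability at least $1/2$. On that event they save nothing for this row. The expected total saving is therefore at least $\frac{n_1}2\cdot\frac q2\cdot\frac1{4096s}$.

Splitting $R'$ saves nothing in $A$, so this quantity is at most $\eta n_1$. Hence $s=\Omega(\min\{k,D/s\}/\eta)$, which proves the claim. ∎

**Lemma 5.** *Suppose $B$ has $n_1$ rows equal to $v$ and $n_1$ rows equal to $-v$, where $|v_j|\ge1/(2\sqrt D)$ for at least $D/4$ coordinates. If $\mathbb E\tilde A=B$ and $\mathbb E\,\mathrm{dist}(B,\tilde A)\le\eta n_1$, with $0<\eta\le1/40000$, then*
$$\mathbb E\,\mathrm{nnz}(\tilde A)=\Omega\big(n_1\min\{D,\ k/\eta,\ \sqrt{D/\eta}\}\big).$$

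*Proof.* Write the means of the two groups in $\tilde A$ as $z\pm w$. Then $\mathbb Ew=v$. Merging the groups shows that $n_1(\|w\|^2-\|v\|^2)\le\mathrm{dist}(B,\tilde A)$. Hence $\mathbb E\|w-v\|^2\le\eta$.

By Markov's inequality, some outcome has $\|w-v\|^2\le4\eta$, distance at most $4\eta n_1$, and at most four times the expected number of nonzero entries. Since $\max\{|z_j+v_j|,|z_j-v_j|\}\ge|v_j|$, one of $z\pm v$ is $D$-flat. Apply Lemma 4 to that group, with $8\eta$ in place of $\eta$. ∎

### 5.2. Proof of Theorem 3

In parts (i) and (ii), $v$ is the vector with $D$ coordinates equal to $1/\sqrt D$. In parts (ii) and (iii), $q=\lfloor(k-1)/2\rfloor\ge k/4$.

**Part (i).** Let $D=d-3m\ge d/2$, and let $A_0$ consist of $n_1$ copies each of $v$ and $-v$. Apply Lemma 5 with $\eta=8\epsilon$, noting that $D\ge k/\epsilon$.

**Part (ii).** Take an even integer $b\ge16$ with $c_1/\epsilon^2\le b\le2c_1/\epsilon^2$, where $c_1$ is a small constant. Divide $D=qb$ columns into $q$ blocks of size $b$. The rows of $A_0$ are:

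- $b$ copies of $\mathbf 1_J/\sqrt b$ for each block $J$;
- one copy of $e_j$ for each column $j$;
- $D$ copies each of $v$ and $-v$.

Replicating every row equally often multiplies all the costs below by the same factor. It thus suffices to calculate with this list, for which $\|A\|_F^2=16D$.

Put $\omega_j=W_{jj}^2$, and let $\bar\omega_J$ be its average on $J$. Split $J$ into halves $J^+$ and $J^-$, containing its larger and smaller weights. Set
$$\Delta_J=\sum_{J^+}\omega_j-\sum_{J^-}\omega_j .$$
This is the total absolute deviation from a median, so $\sum_J|\omega_j-\bar\omega_J|\le2\Delta_J$.

In each block, cluster the copies of $\mathbf 1_J/\sqrt b$ with the rows $e_j$, $j\in J^+$, and put the rows $e_j$, $j\in J^-$, in a second cluster. Exchanging the halves leaves the cost in $A$ unchanged. In $AW$ it increases the cost by
$$\sum_J\Big(\frac{2(2\sqrt b+1)}{3b}-\frac2b\Big)\Delta_J\ \ge\ \sum_J\frac{\Delta_J}{\sqrt b}.$$
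Therefore $\sum_J\Delta_J\le32\epsilon\sqrt b\,D$.

Next, merging the copies of $\mathbf 1_J/\sqrt b$ with all rows $e_j$, $j\in J$, costs $\frac b2(1-b^{-1/2})^2\bar\omega_J$ in $AW$. In $A$ it costs the same with $\bar\omega_J$ replaced by $1$. Doing this in all blocks with $\bar\omega_J<1$ gives $\sum_Jb(1-\bar\omega_J)_+=O(\epsilon D)$.

Together these estimates give
$$\sum_j(1-\omega_j)_+=O(\epsilon\sqrt b\,D)\le D/2$$
for small $c_1$. So at least $D/3$ columns have $\omega_j\ge1/4$. Lemma 5 now applies to the rows $\pm vW$ of $AW$, with $\eta=32\epsilon$ and $D=\Theta(k/\epsilon^2)$. After replication, these rows form a constant fraction of all rows.

**Part (iii).** Let $D=2^h$ be the largest power of two not exceeding $c_1k/(\epsilon\log(k/\epsilon))$. Index the columns by the leaves of a complete binary tree. For a node $u$ at depth $l$, let $a_u$ equal $2^l/\sqrt D$ on the leaves below $u$ and zero elsewhere. Include $n_14^{-l}$ copies of $a_u$, where $D^2$ divides $n_1$.

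Each level has squared Frobenius norm $n_1$, and $A_0$ has at most $2n_1$ rows. With $\eta=8\epsilon(h+1)$ we have $2\,\mathrm{dist}(A,\tilde A)\le\eta n_1$. Choosing $c_1$ and then $c_0$ small makes $\eta D/q$ and $\eta h^2$ as small as we wish.

Let $z_u$ be the mean in $\tilde A$ of the copies of $a_u$, and let $Z_l=2^{-l}\sum_{\mathrm{depth}(u)=l}z_u$. We show that $Z_0$ is close to $Z_h$ and that $Z_h$ is flat.

For an internal node $u$ with children $u_0,u_1$, put $f_u=z_u-(z_{u_0}+z_{u_1})/2$. Since $a_u=(a_{u_0}+a_{u_1})/2$, merging the copies of $a_u$ with the union of the two child groups costs nothing in $A$. In $\tilde A$ it costs $n_14^{-l}\|f_u\|^2/3$.

We can test $q$ nodes of one level at a time. The vectors $f_u$ on one level have disjoint supports, so
$$\|Z_l-Z_{l+1}\|^2=4^{-l}\sum_{\mathrm{depth}(u)=l}\|f_u\|^2\le3\eta\lceil2^l/q\rceil .$$
Summing the norms over levels gives
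$$\|Z_0-Z_h\|\le\sqrt{3\eta}\,\big(h+3\sqrt{D/q}\big)\le1/50 .$$

At a leaf $j$ we have $a_j=\sqrt D\,e_j$ and $z_j=\zeta_je_j$ for some scalar $\zeta_j$. Call a sibling pair $j,j'$ *bad* if $\zeta_j^2+\zeta_{j'}^2<D$. Merging its two groups costs $n_1/D$ in $A$ and less than $n_1/(2D)$ in $\tilde A$. If there are $b$ bad pairs, testing $\min\{b,q\}$ of them gives
$$\min\{b,q\}\le2\eta D<\min\{q,D/4\}.$$
Thus at least $D/4$ pairs are not bad. Each contributes a coordinate of $Z_h$ with absolute value at least $1/\sqrt{2D}$, so $Z_h$ is $D$-flat.

Apply Lemma 4 to the $n_1$ copies of the root. Since $\eta=O(\epsilon\log(k/\epsilon))$, the stated bound follows. ∎

## 6. Conclusion

For $n\ge\mathrm{poly}(k/\epsilon)$, balanced sampling reduces the number of entries in Sinha's theorem to $O(n\min\{k/\epsilon,\sqrt k/\epsilon^{3/2}\})$ and weakens its spectral condition. This answers the first open question of that paper. Our lower bounds concern the preservation of all clustering costs, and do not address schemes that preserve only an optimal clustering.

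Three questions remain.

(a) For arbitrary sparsifiers and small $\epsilon$, where between $\sqrt k/(\epsilon\log(k/\epsilon))$ and $\min\{k/\epsilon,\sqrt k/\epsilon^{3/2}\}$ does the optimal number of entries per row lie?

(b) Can solvers with a large approximation factor $\gamma$ be used at this sparsity? We have not resolved this second question of Sinha.

(c) Our rounding takes polynomial time but solves semidefinite programs. Can it be done in nearly linear time?

## References

- D. Achlioptas and F. McSherry. Fast computation of low-rank matrix approximations. *Journal of the ACM*, 2007.
- N. Bansal. On a generalization of iterated and randomized rounding. *STOC*, 2019. arXiv:1811.01597.
- N. Bansal and S. Garg. Algorithmic discrepancy beyond partial coloring. *STOC*, 2017.
- V. Braverman, R. Krauthgamer, A. Krishnan and S. Sapir. Near-optimal entrywise sampling of numerically sparse matrices. *COLT*, 2021.
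- M. B. Cohen, S. Elder, C. Musco, C. Musco and M. Persu. Dimensionality reduction for k-means clustering and low rank approximation. *STOC*, 2015.
- J.-C. Deville and Y. Tillé. Efficient balanced sampling: the cube method. *Biometrika*, 2004.
- P. Drineas, R. Kannan and M. W. Mahoney. Fast Monte Carlo algorithms for matrices I: Approximating matrix multiplication. *SIAM Journal on Computing*, 2006.
- M. Kearns and L. Saul. Large deviation methods for approximate probabilistic inference. *UAI*, 1998.
- K. Makarychev, Y. Makarychev and I. Razenshteyn. Performance of Johnson–Lindenstrauss transform for k-means and k-medians clustering. *STOC*, 2019.
- F. Pourkamali-Anaraki and S. Becker. Preconditioned data sparsification for big data with applications to PCA and K-means. *IEEE Transactions on Information Theory*, 2017.
- K. Sinha. K-means clustering using random matrix sparsification. *ICML*, 2018.
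- J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.
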